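\documentclass{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\ff}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem*{Remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Biorthogonal Greedy Algorithms with Split Dictionaries in Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The guarantees for greedy convex optimization rely on comparing the selected element with the whole dictionary.
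We ask what remains of them if the dictionary is split into $K$ parts, each iteration sees only one part, and the parts are visited in an arbitrary order with unbounded delays.
We answer this question for the two inexpensive biorthogonal algorithms, the Weak Greedy Algorithm with Free Relaxation (co) and the Rescaled Weak Relaxed Greedy Algorithm (co).
With three parts they keep the optimal rate of convergence, counted in completed rounds, for a class of objective functions that includes the powers of $L_p$-norms and all smooth strongly convex functions.
With four parts there is no uniform rate even in Euclidean spaces, and both algorithms can diverge in $L_p[0,1]$ for every $p\ne2$.
In $\ell_p$, by contrast, they converge for every finite $K$.
One additional biorthogonality condition restores the optimal rate for all smooth convex functions, with a constant independent of $K$.
\end{abstract}

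\maketitle

\section{Introduction}\label{sec:intro}
This paper concerns sparse minimization of a convex function $E$ on a Banach space $X$ when only a part of the dictionary is available at each iteration.
Given a dictionary $\D\subset X$, one looks for a linear combination $G_m$ of $m$ of its elements for which
\[
	E(G_m)-\inf_{x\in X}E(x)
\]
is small.
A greedy algorithm obtains $G_m$ from $G_{m-1}$ with the help of an element $\ff_m\in\D$ that is well correlated with $-E'(G_{m-1})$.

Dereventsov and Temlyakov~\cite{DT20}, extending their work~\cite{DT19} on approximation, isolated three properties that make such an algorithm work: greedy selection, error reduction, and the biorthogonality relation $\ip{E'(G_m)}{G_m}=0$.
If $E$ has smoothness of power type $q$, these properties give the rate $m^{1-q}$.
The resulting class $\mathcal{WBGA}$(co) contains the Weak Chebyshev Greedy Algorithm, WCGA(co), which recomputes all coefficients at each iteration.
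It also contains two much cheaper methods: the Weak Greedy Algorithm with Free Relaxation, WGAFR(co), of~\cite{T15}, and the Rescaled Weak Relaxed Greedy Algorithm, RWRGA(co), which develops an idea of~\cite{GP}.

For the cheap methods the main cost is the search over $\D$.
Often $\D$ is a union $\D_1\cup\dots\cup\D_K$ of systems that are searched by different procedures, or are stored on machines that respond at unpredictable times.
This suggests the following question.
\begin{quote}
{\it Suppose that iteration $m$ is greedy only within one part $\D_{j_m}$, and that we know nothing about the sequence $\{j_m\}$ except that every part returns.
Does biorthogonality still give convergence, and at what rate?}
\end{quote}
Results on weakness sequences, such as those in~\cite{DT20} and~\cite{ST}, do not answer this question.
Each part may be visited precisely when it is useless, so there is no a priori lower bound for the weakness parameters.

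Without biorthogonality this is a classical problem.
Let $E(x)=\|f-x\|^2$ on a Hilbert space and let $\D_j$ be the unit sphere of $L_j^\perp$, where $L_j$ is a closed subspace.
A greedy step with line search then projects the residual onto $L_j$, see~\cite{BK20}.
Amemiya and Ando~\cite{AA} proved that arbitrary products of finitely many such projections converge weakly.
Norm convergence holds under restrictions on the order, see~\cite{Sa} and~\cite{EM}.
In general it fails, as shown by Paszkiewicz~\cite{Pa} for five subspaces and by Kopeck\'a and M\"uller~\cite{KM} for three, see also~\cite{KP}.
The closest setting to ours is that of Borodin and Kopeck\'a~\cite{BK22}, who study weak limit points of pure greedy steps with several dictionaries in a Hilbert space.
Randomly drawn subdictionaries are considered in~\cite{MDR}.
We also note that for $E(x)=\|f-x\|^2$ the inversion $r\mapsto r/\|r\|^2$ of the residual turns free relaxation into a scheme of Haugazeau's type~\cite{Ha}.
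Strong convergence of such schemes is known when the constraints are visited with bounded gaps~\cite{BC} or at random~\cite{Ma}.

We measure time in {\it rounds}, a round being completed as soon as every part has been visited.
In Section~\ref{sec:three} we show that with three parts the WGAFR(co) and the RWRGA(co) have error $O(N^{1-q})$ after $N$ rounds, however long the rounds are.
Thus, in the setting of the Kopeck\'a--M\"uller example, one scalar rescaling per iteration turns divergence into the optimal rate.
The theorem requires a condition on $E$ that holds for all objective functions in the experiments of~\cite{DT20}.

In Section~\ref{sec:four} we show that three is the exact threshold.
With four parts there is no uniform rate even for the Euclidean norm, and convergence itself depends on more than smoothness and convexity: it holds in $\ell_p$ and fails in $L_p[0,1]$ for $p\ne2$.
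We also show that a second biorthogonality condition removes all of these difficulties.
Sections~\ref{sec:proofs_three} and~\ref{sec:proofs_four} contain the proofs for Sections~\ref{sec:three} and~\ref{sec:four}.

\section{Biorthogonal Greedy Algorithms with split dictionaries}\label{sec:three}
In this section we describe the setting and state the results for at most three parts.

\subsection{Preliminaries}
Let $X$ be a real Banach space.
As in~\cite{DT20}, a dictionary is a symmetric subset $\D$ of the unit ball of $X$ with dense linear span, and $\A_1(\D)$ denotes its closed convex hull.
We call the elements of $\D$ atoms.
For a symmetric set $S\subset X$ and $F\in X^*$ we write $\|F\|_S:=\sup_{g\in S}\ip{F}{g}$.

\smallskip\noindent
{\bf Assumptions.}
The function $E:X\to\R$ is convex and Fr\'echet-differentiable, the set $D:=\{x:E(x)\le E(0)\}$ is bounded, and
\[
	\rho(u):=\frac12\sup_{x\in D,\ \|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big)=o(u),\quad u\to0.
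\]

The Bregman divergence of $E$ is
\[
	B(y,x):=E(y)-E(x)-\ip{E'(x)}{y-x}.
\]
We say that $E$ satisfies {\it condition} (Q) if there is $\kappa\ge1$ such that
\begin{equation}\tag{Q}\label{eq:Q}
	B(x,z)\le\kappa\big(B(x,y)+B(z,y)\big),\quad x,y,z\in D.
\end{equation}
Taking $y=x$ gives $B(x,z)\le\kappa B(z,x)$.
Hence~\eqref{eq:Q} says that $B$ is symmetric and satisfies the triangle inequality, both up to constants.
The symmetry is a counterpart of property $\Gamma$, which Ganichev and Kalton~\cite{GK} used to prove convergence of the dual greedy algorithm in $L_p$.

\begin{Proposition}\label{prp:Q}
Inequality~\eqref{eq:Q} holds on the whole space for strongly convex functions with a Lipschitz derivative, for the functions $\|f-x\|_{L_p}^r$ with $1<p,r<\infty$ over any measure space, and for finite sums of such functions.
\end{Proposition}

\subsection{The algorithms}
Let $\D=\D_1\cup\dots\cup\D_K$, where the {\it parts} $\D_j$ are symmetric and need not have dense spans.
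A {\it schedule} is a sequence $\{j_m\}_{m=1}^\infty$ in $\{1,\dots,K\}$ that takes each value infinitely often.
Set $m_0:=0$, and let $m_N$ be the least integer for which
\[
	\{j_m:m_{N-1}<m\le m_N\}=\{1,\dots,K\}.
\]
The iterations $m_{N-1}<m\le m_N$ form the $N$-th {\it round}.

Fix a weakness parameter $t\in(0,1]$.
All algorithms start from $G_0=0$, and at iteration $m$ they choose $\ff_m\in\D_{j_m}$ with
\begin{equation}\label{eq:select}
	\ip{F_{m-1}}{\ff_m}\ge t\,\|F_{m-1}\|_{\D_{j_m}},\quad\text{where}\ \ F_m:=-E'(G_m).
\end{equation}
They differ in the update.

\smallskip\noindent
{\bf Weak Greedy Algorithm with Free Relaxation (WGAFR(co)).}\\
Let $G_m$ minimize $E$ on $\spn\{G_{m-1},\ff_m\}$.

\smallskip\noindent
{\bf Rescaled Weak Relaxed Greedy Algorithm (RWRGA(co)).}\\
Let $H_m$ minimize $E$ on $\{G_{m-1}+\la\ff_m:\la\ge0\}$, and let $G_m$ minimize $E$ on $\spn\{H_m\}$.

\smallskip
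For $K=1$ these are the algorithms analyzed in~\cite{DT20}.

\begin{Remark}
The axioms of the class $\mathcal{WBGA}$(co) alone are not sufficient for $K=2$, because they allow jumps along a level set.
Take $E(x)=\|e_1+e_2-x\|^2$ on $\R^2$, $\D_j=\{\pm e_j\}$, and the schedule $1,2,1,2,\dots$.
The approximants $e_2,e_1,e_2,e_1,\dots$ satisfy error reduction and biorthogonality and do not converge.
For this reason we work with the two specific updates.
\end{Remark}

\subsection{Convergence results for at most three parts}
\begin{Theorem}\label{thm:conv}
Assume that $K\le2$, or that $K=3$ and $E$ satisfies~\eqref{eq:Q}.
Then for any schedule the WGAFR(co) and the RWRGA(co) satisfy
\[
	\lim_{m\to\infty}E(G_m)=\inf_{x\in X}E(x).
\]
\end{Theorem}

\begin{Theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:conv} let $\rho(u)\le\gamma u^q$ with $1<q\le2$.
Let $\e\ge0$, $A>0$, and $f^\e\in D$ be such that $E(f^\e)\le\inf_XE+\e$ and $f^\e/A\in\A_1(\D)$.
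Then for any schedule and any $N\ge1$
\begin{equation}\label{eq:rate}
	E(G_{m_N})-\inf_{x\in X}E(x)\le2\e+CA^qN^{1-q},
\end{equation}
where $C$ depends only on $q,\gamma,t$ and, if $K=3$, on $\kappa$.
\end{Theorem}

For $E(x)=\|f-x\|^r$ the algorithms do not depend on $r>1$.
In $L_p$ the choice $r=q=\min\{p,2\}$ gives $\rho(u)\le\gamma(p)u^q$, see~\cite{BGHV}.
Together with Proposition~\ref{prp:Q} this yields the following.

\begin{Corollary}\label{cor:Lp}
Let $1<p<\infty$, $q=\min\{p,2\}$, and let $\D=\D_1\cup\D_2\cup\D_3$ be a dictionary in $L_p$.
For any $f\in\A_1(\D)$ and any schedule both algorithms satisfy
\[
	\|f-G_{m_N}\|_{L_p}\le C(p,t)\,N^{1/q-1}.
\]
\end{Corollary}

\begin{Remark}
The order in~\eqref{eq:rate} is optimal.
Let $E(x)=\|f-x\|^q$ on $\ell_q$, let every part be the symmetrized canonical basis, and let the schedule be cyclic.
If $f$ is the mean of $2KN$ basis vectors, then $E(G_{m_N})\ge KN(2KN)^{-q}$.
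We do not settle whether~\eqref{eq:Q} can be omitted for $K=3$.
\end{Remark}

\section{Dictionaries with four or more parts}\label{sec:four}
In this section we show that Theorems~\ref{thm:conv} and~\ref{thm:rate} fail for $K=4$.
We then give a condition on $E$ that restores convergence, and a condition on the algorithm that restores the rate.

\subsection{Negative results for four parts}
The next two theorems hold for each of the WGAFR(co) and the RWRGA(co), with exact selection $t=1$.
All objective functions in them satisfy~\eqref{eq:Q}.

\begin{Theorem}\label{thm:norate}
For every $N$ there are a finite dictionary with four parts in a Euclidean space, a unit vector $f\in3\A_1(\D)$, a schedule, and a realization of the algorithm for $E(x)=\|f-x\|^2$ such that $E(G_{m_N})>1/3$.
\end{Theorem}

\begin{Theorem}\label{thm:div}
Let $1<p<\infty$, $p\ne2$.
There are a dictionary with four parts in $L_p[0,1]$, a finite linear combination $f$ of its atoms, a schedule, and a realization of the algorithm for $E(x)=\|f-x\|^p_{L_p}$ such that
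\[
	\lim_{m\to\infty}E(G_m)>0=\inf_{x\in X}E(x).
\]
The same kind of divergence occurs on a Hilbert space for a strongly convex function with a Lipschitz derivative, whose condition number can be taken arbitrarily close to $1$.
\end{Theorem}

The dictionaries in these examples contain atoms of small norm, as the definition permits.

\subsection{Convergence for any number of parts}
We say that $E$ satisfies {\it condition} (W) if $X$ is reflexive, $E$ is strictly convex, and there is $r>1$ with the following property.
Whenever a sequence $x_k\in D$ converges weakly to $x$, the functionals $E'(x_k)$ converge weakly to $E'(x)$, and $\Psi(x_k)\to\Psi(x)$, where
\[
	\Psi(x):=E(x)-\tfrac1r\ip{E'(x)}{x}.
\]
Biorthogonality gives $E(G_m)=\Psi(G_m)$.
This device is familiar from the Nehari manifold method in the calculus of variations.

\begin{Theorem}\label{thm:weak}
Let $E$ satisfy {\rm(W)}.
Then for any finite $K$ and any schedule the WGAFR(co) and the RWRGA(co) satisfy $E(G_m)\to\inf_XE$.
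\end{Theorem}

For $E(x)=\|f-x\|^p$ on $\ell_p$ we have $E'(x)=-pJ(f-x)$, where $J(y)_i=|y_i|^{p-1}\sgn y_i$.
The map $J$ preserves boundedness and coordinatewise convergence, and for $r=p$ we get $\Psi(x)=\ip{J(f-x)}{f}$.
Thus (W) holds, and we obtain the following dichotomy.

\begin{Corollary}
Let $K\ge4$, $1<p<\infty$, and $E(x)=\|f-x\|^p$.
In $\ell_p$ both algorithms converge in norm for every $f$, every dictionary with $K$ parts, and every schedule.
In $L_p[0,1]$ this is true if and only if $p=2$.
\end{Corollary}

For $K>4$ the example is obtained by repeating a part and distributing its visits among the copies.
Condition (W) also holds for every strictly convex $E$ in finite dimension.
By Rellich's theorem it holds, with $r=2$, for the energy $\int_\Omega(\frac12|\nabla u|^2+\frac14u^4-fu)$ on $H_0^1(\Omega)$, where $\Omega\subset\R^3$ is bounded.

\subsection{A second biorthogonality condition}
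Consider algorithms that select $\ff_m$ by~\eqref{eq:select} and satisfy the following conditions for all $N\ge1$ and $m_{N-1}<m\le m_N$:
\begin{enumerate}[label=\bf(\arabic*), leftmargin=.5in]
	\item\label{a_er} Error reduction: $E(G_m)\le\inf_{\la\ge0}E(G_{m-1}+\la\ff_m)$;
	\item\label{a_bo} Double biorthogonality: $\ip{E'(G_m)}{G_m}=\ip{E'(G_m)}{G_{m_{N-1}}}=0$.
\end{enumerate}
The WCGA(co), which minimizes $E$ on $\spn\{\ff_1,\dots,\ff_m\}$, is such an algorithm.
So is minimization on the three-dimensional space $\spn\{G_{m_{N-1}},G_{m-1},\ff_m\}$.
Keeping the displacement from a starting point in the search space is a known device in subspace optimization, see~\cite{NZ}.

\begin{Theorem}\label{thm:anchor}
For any finite $K$ and any schedule, an algorithm with properties~\ref{a_er} and~\ref{a_bo} satisfies $E(G_m)\to\inf_XE$.
If $\rho(u)\le\gamma u^q$ with $1<q\le2$, then~\eqref{eq:rate} holds with $C=C(q,\gamma,t)$.
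\end{Theorem}

\section{Proofs for Section~\ref{sec:three}}\label{sec:proofs_three}
\begin{proof}[Proof of Proposition~\ref{prp:Q}]
Inequality~\eqref{eq:Q} is preserved by sums, and it holds whenever $B$ is equivalent to the square of a metric.
In the strongly convex case $B(y,x)\asymp\|y-x\|^2$.

For the powers of the $L_p$-norm we may take $f=0$.
Let $B_r$ and $b_r$ be the Bregman divergences of $\|\cdot\|^r$ and of $|\cdot|^r$, and put $M(s):=|s|^{p/2}\sgn s$.
Homogeneity and Taylor's formula give
\[
	b_r(s',s)\asymp\max\{|s|,|s'|\}^{r-2}(s-s')^2,\qquad b_p(s',s)\asymp|M(s)-M(s')|^2.
\]
Integrating, we get $B_p(y,x)\asymp\|M(x)-M(y)\|_{L_2}^2$.
If $x^*$ is the norming functional of $x$, then
\[
	B_r(y,x)=b_r(\|y\|,\|x\|)+r\|x\|^{r-1}\big(\|y\|-\ip{x^*}{y}\big).
\]
Let $R:=\max\{\|x\|,\|y\|\}$.
If $\|x\|\ge R/2$, we compare the two nonnegative terms separately, and otherwise $B_r(y,x)\asymp R^r$.
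In both cases $B_r\asymp R^{r-p}B_p$.
The map $Ta:=\|a\|^{r/p-1}a$ on $L_2$ satisfies $\|Ta-Ta'\|\asymp\max\{\|a\|,\|a'\|\}^{r/p-1}\|a-a'\|$.
Hence $B_r(y,x)\asymp\|TM(x)-TM(y)\|_{L_2}^2$.
\end{proof}

We use the standard inequality (see~\cite{T15})
\begin{equation}\label{eq:smooth}
	0\le B(y,x)\le2\rho(\|y-x\|),\quad x\in D,\ y\in X,
\end{equation}
and the nondecreasing function
\[
	\omega(\de):=\inf_{u>0}\frac{\de+2\rho(u)}{u},\quad\de\ge0.
\]
By the Assumptions, $\omega(\de)\to0$ as $\de\to0$.
If $\rho(u)\le\gamma u^q$, then $\omega(\de)\le(1+2\gamma)\de^{1-1/q}$.
The first lemma is a form of the well-known co-coercivity inequality.

\begin{Lemma}\label{lem:coco}
For $x,y\in D$ we have $\|E'(y)-E'(x)\|\le\omega(B(y,x))$.
In particular, $E'$ is bounded and norm continuous on $D$.
\end{Lemma}
\begin{proof}
For $\|h\|=1$ and $u>0$, convexity and~\eqref{eq:smooth} give
\[
	E(x)+\ip{E'(x)}{y-uh-x}\le E(y-uh)\le E(y)-u\ip{E'(y)}{h}+2\rho(u).
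\]
Thus $u\ip{E'(y)-E'(x)}{h}\le B(y,x)+2\rho(u)$, which proves the inequality.
Continuity follows from~\eqref{eq:smooth}, and boundedness from $B(y,0)\le\|E'(0)\|\|y\|$.
\end{proof}

Put $\Delta_m:=E(G_{m-1})-E(G_m)\ge0$.
Since $E$ is bounded below, $\Delta_m\to0$.

\begin{Lemma}\label{lem:step}
For both algorithms $G_m=\mu_mG_{m-1}+\la_m\ff_m$ with real $\mu_m,\la_m$, and $\ip{F_m}{G_m}=0$.
Moreover,
\begin{gather}
	\label{eq:gain}
	t\,\|F_{m-1}\|_{\D_{j_m}}\le\ip{F_{m-1}}{\ff_m}\le\omega(\Delta_m),
	\\
	\label{eq:move}
	\|F_m-F_{m-1}\|\le2\omega(\Delta_m).
\end{gather}
Under~\eqref{eq:Q} both $B(G_m,G_{m-1})$ and $B(G_{m-1},G_m)$ are at most $\kappa^2\Delta_m$.
\end{Lemma}
\begin{proof}
At a minimizer of $E$ on a subspace the derivative vanishes on that subspace, which gives biorthogonality.
By error reduction and~\eqref{eq:smooth}, $\Delta_m\ge u\ip{F_{m-1}}{\ff_m}-2\rho(u)$ for all $u>0$.
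This proves~\eqref{eq:gain}.
Set $H_m:=G_m$ for the WGAFR(co).
For both algorithms the optimality conditions give
\[
	B(G_{m-1},H_m)=E(G_{m-1})-E(H_m),\qquad B(H_m,G_m)=E(H_m)-E(G_m).
\]
These two numbers add up to $\Delta_m$.
The remaining claims follow from Lemma~\ref{lem:coco} and from~\eqref{eq:Q}.
\end{proof}

The next lemma is the main tool of this section.
It shows that an arbitrarily long stay in one part moves the approximant no further than a single iteration with the same decrease of $E$ could.
Testing at the iteration with the smallest correlation is an idea of Jones~\cite{Jo}.
The new difficulty is that the products of the factors $\mu_m$ are not controlled.

\begin{Lemma}[{\bf Quasi-orthogonality Lemma}]\label{lem:qo}
Let $E$ satisfy~\eqref{eq:Q} and let $j_u=j$ for all $n<u\le m$.
Then for both algorithms
\[
	\max_{n\le u,v\le m}B(G_u,G_v)\le C(\kappa)\,t^{-1}\big(E(G_n)-E(G_m)\big).
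\]
\end{Lemma}
\begin{proof}
Denote the maximum by $\beta$, and put $\de:=t^{-1}(E(G_n)-E(G_m))$ and $c_u:=\|F_u\|_{\D_j}$.
All intervals below are integer subintervals of $[n,m]$, and all constants $C$ depend only on $\kappa$.
By biorthogonality $B(G_u,G_v)=E(G_u)-E(G_v)+\ip{F_v}{G_u}$, so
\begin{equation}\label{eq:BF}
	|B(G_u,G_v)-\ip{F_v}{G_u}|\le\de.
\end{equation}
For the same reason
\[
	\la_w\ip{F_{w-1}}{\ff_w}=\ip{F_{w-1}}{G_w}=B(G_w,G_{w-1})+\Delta_w\in[0,C\Delta_w].
\]
With~\eqref{eq:select} this gives
\begin{equation}\label{eq:mass}
	\sum_{n<w\le m}|\la_w|\,c_{w-1}\le C\de.
\end{equation}
For $u\le v$ put $M(u,v):=\prod_{u<w\le v}\mu_w$.
Then
\begin{equation}\label{eq:expand}
	G_v=M(u,v)\,G_u+\sum_{u<w\le v}M(w,v)\,\la_w\ff_w.
\end{equation}
Fix $R>1$.
Call an interval {\it tame} if $R^{-1}\le|M(u,v)|\le R$ for all $u\le v$ in it.
For any interval $I$ let $k(I)\in I$ be an index at which $c_u$ is smallest on $I$.

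\smallskip
{\it Step 1: tame intervals.}
Let $I$ be tame, $k=k(I)$, and $v\in I$.
Apply $F_k$ to~\eqref{eq:expand}, written for the pair $(k,v)$ if $v\ge k$ and for the pair $(v,k)$ if $v<k$.
In the second case divide by $M(v,k)$ and use $M(w,k)/M(v,k)=1/M(v,w)$.
We have $\ip{F_k}{G_k}=0$, and $|\ip{F_k}{\ff_w}|\le c_k\le c_{w-1}$ for each $w$ in the sum.
Hence~\eqref{eq:mass} gives $|\ip{F_k}{G_v}|\le CR\de$.
By~\eqref{eq:BF} and~\eqref{eq:Q},
\begin{equation}\label{eq:tame}
	B(G_u,G_v)\le CR\de,\quad u,v\in I.
\end{equation}
By Lemma~\ref{lem:step} and~\eqref{eq:Q}, this remains true, with a larger $C$, after one adjacent index is added to $I$.

\smallskip
{\it Step 2: critical intervals.}
Call $I=[u,v]$ {\it critical} if it is not tame but all its proper subintervals are.
Then $|M(w,v)|\le R$ for $u<w\le v$, while $|M(u,v)|<1/R$ or $|M(u,v)|>R$.
In the first case put $e(I):=v$.
In the second case put $e(I):=u$ and solve~\eqref{eq:expand} for $G_u$.
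In both cases, with $e'$ denoting the other endpoint,
\[
	G_{e(I)}=\theta G_{e'}+\sum_{u<w\le v}\theta_w\la_w\ff_w,\qquad|\theta|\le1/R,\quad|\theta_w|\le R.
\]
Let $l\in[n,m]$ be any index with $c_l\le c_{k(I)}$.
We apply $F_l$ and use~\eqref{eq:mass} together with $|\ip{F_l}{G_{e'}}|\le\beta+\de$.
By~\eqref{eq:BF} this gives
\begin{equation}\label{eq:crit}
	B(G_{e(I)},G_l)\le\beta/R+CR\de.
\end{equation}

\smallskip
{\it Step 3: conclusion.}
If $[n,m]$ is tame, then $\beta\le CR\de$.
Otherwise let $\beta=B(G_{s_1},G_{s_2})$.
For $i=1,2$ take a maximal tame interval containing $s_i$ and add one adjacent index to it.
The resulting interval $T_i$ is not tame, so it contains a critical interval $I_i$.
Suppose that $c_{k(I_1)}\le c_{k(I_2)}$; the other case is symmetric.
Consider the chain of indices
\[
	s_1,\quad k(I_1),\quad e(I_2),\quad s_2.
\]
Its first and last links lie in $T_1$ and $T_2$ and obey~\eqref{eq:tame}.
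Its middle link obeys~\eqref{eq:crit}.
By~\eqref{eq:Q} we obtain in all cases $\beta\le C_0(\beta/R+R\de)$ with $C_0=C_0(\kappa)\ge1$.
The choice $R=2C_0$ completes the proof.
\end{proof}

Let $\de_i:=E(G_{m_{i-1}})-E(G_{m_i})$ be the decrease of $E$ in round $i$.

\begin{Lemma}\label{lem:rounds}
Let $G_0=0$, let $E(G_m)$ be nonincreasing, and let $\ip{F_m}{G_m}=0$ for all $m$.
Suppose that for every $i$ there is $u\in[m_{i-1},m_i]$ with
\begin{equation}\label{eq:round}
	\|F_u\|_\D\le C_1\,\omega(C_1\de_i).
\end{equation}
Then $E(G_m)\to\inf_XE$.
If $\rho(u)\le\gamma u^q$, then~\eqref{eq:rate} holds with $C=C(q,\gamma,C_1)$.
\end{Lemma}
\begin{proof}
If $g/A\in\A_1(\D)$, then convexity and biorthogonality give
\begin{equation}\label{eq:gap}
	E(G_{m_i})-E(g)\le E(G_u)-E(g)\le\ip{F_u}{g}\le AC_1\,\omega(C_1\de_i).
\end{equation}
Since $\de_i\to0$ and $\spn\D$ is dense, convergence follows.

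For the rate, note that $\|f^\e\|\le A$.
The definition of $\rho$, applied at $f^\e$, gives
\[
	E(0)-E(f^\e)\le E(f^\e)-E(2f^\e)+2\gamma A^q\le\e+2\gamma A^q.
\]
Let $q'=q/(q-1)$.
Choose $b=C(q,\gamma,C_1)A$ so that $b^q\ge2\gamma A^q$ and the right side of~\eqref{eq:gap} is at most $b\,\de_i^{1/q'}$.
The numbers $y_i:=b^{-q}(E(G_{m_i})-E(f^\e)-\e)$ are nonincreasing and $y_0\le1$.
We may assume that $y_N>0$.
Then~\eqref{eq:gap} with $g=f^\e$ gives $y_{i-1}\ge y_i+y_i^{q'}$ for $i\le N$.
Since $q'\ge2$, the numbers $s_i:=y_i^{q'-1}\le1$ satisfy $s_{i-1}\ge s_i(1+s_i)$, and therefore
\[
	\frac1{s_i}-\frac1{s_{i-1}}\ge\frac1{1+s_i}\ge\frac12.
\]
Thus $y_N=s_N^{q-1}\le(2/N)^{q-1}$, which is~\eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:conv} and~\ref{thm:rate}]
It suffices to verify~\eqref{eq:round}.
For $K=1$ it follows from~\eqref{eq:gain}.
If iterations $u$ and $u+1$ belong to round $i$, then~\eqref{eq:gain} and~\eqref{eq:move} give
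\begin{equation}\label{eq:two}
	\|F_u\|_{\D_{j_u}\cup\D_{j_{u+1}}}\le3t^{-1}\omega(\de_i).
\end{equation}
For $K=2$ we choose $u$ with $j_u\ne j_{u+1}$.

For $K=3$ let $[u,v]$ be a shortest stretch of the round in which all three parts are visited.
The parts $j_u$ and $j_v$ occur in it only once, so all iterations $u<w<v$ use the third part.
(The same pattern underlies the theorem of Dye and Reich~\cite{DR} on projections onto three convex sets.)
Lemmas~\ref{lem:qo} and~\ref{lem:coco} give $\|F_{v-1}-F_u\|\le\omega(C\de_i/t)$.
By~\eqref{eq:gain},
\[
	\|F_u\|_{\D_{j_v}}\le t^{-1}\omega(\de_i)+\omega(C\de_i/t).
\]
Together with~\eqref{eq:two} this proves~\eqref{eq:round}.
\end{proof}

\section{Proofs for Section~\ref{sec:four}}\label{sec:proofs_four}
We begin with the negative results.
They rest on the fact that two parts, unlike one, can move the approximant a long way with almost no decrease of $E$.
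Slow rotation by means of auxiliary directions and separated scales is an idea of Paszkiewicz~\cite{Pa}, developed in~\cite{KM} and~\cite{KP}.
Those constructions use products of linear projections.
The one below applies to nonlinear $E'$ and is compatible with rescaling.

Until the end of the proof of Theorem~\ref{thm:div}, $E$ is strictly convex, $t=1$, and one of the two algorithms is fixed.
For a finite-dimensional subspace $Y$ let $P(x,Y)$ be the minimizer of $E$ on $\spn\{x\}+Y$.

\begin{Lemma}\label{lem:static}
Let $E(x)<\min_YE$.
Suppose that, as $\e\to0$, we have $x^\e\to x$ and the vectors $b_1^\e,\dots,b_d^\e$ tend to a basis of $Y$.
Let $y^\e\in\spn\{x^\e,b_1^\e,\dots,b_d^\e\}$ satisfy
\[
	E(y^\e)\le E(x^\e),\qquad\ip{E'(y^\e)}{y^\e}=0,\qquad\ip{E'(y^\e)}{b_l^\e}\to0\ \ \text{for all}\ l.
\]
Then $y^\e\to P(x,Y)$.
\end{Lemma}
\begin{proof}
For small $\e$ we have $y^\e\in D$.
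Since $x\notin Y$, the coefficients of $y^\e$ are bounded.
Any limit point $y$ lies in $\spn\{x\}+Y$ and satisfies $E(y)\le E(x)$, so $y\notin Y$.
The functional $E'(y)$ vanishes on $y$ and on $Y$, hence on $\spn\{x\}+Y$.
Thus $y=P(x,Y)$.
\end{proof}

A {\it run} consists of four finite symmetric subsets $\D_1,\dots,\D_4$ of the unit ball, possibly empty, and finitely many iterations of the algorithm with these parts, in each of which $\ip{F_{m-1}}{\ff_m}>0$.
Since $E'$ is bounded on $D$, a run remains a run when atoms of sufficiently small norm are added to its parts.
A {\it continuation} of a run is obtained by adding such atoms and making further iterations.

\begin{Lemma}[{\bf Steering Lemma}]\label{lem:steer}
Let a run end at $x_0$, let $j\ne1$, and put $Y:=\spn(\D_1\cup\D_j)$.
Take $\zeta_1,\dots,\zeta_n,v_1,\dots,v_n\in X$ and set
\[
	Z:=\spn\{\zeta_1,\dots,\zeta_n\},\quad Y_i:=Y+Z+\spn\{v_i\},\quad x_i:=P(x_{i-1},Y_i).
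\]
Assume for each $i$ that $\zeta_1,\dots,\zeta_n,v_i$ are linearly independent modulo $Y$ and that $E(x_0)<\min_{Y_i}E$.
Then for each $\e\in(0,1)$ there is a continuation with the following properties.
\begin{enumerate}[label=\rm(\alph*)]
	\item The atoms added to $\D_1$ are multiples of the $\zeta_l$, and those added to $\D_j$ are multiples of the $\zeta_l+\e v_l$. The other parts are neither changed nor visited.
	\item It passes through points $x_0^\e=x_0,x_1^\e,\dots,x_n^\e$, ends at $x_n^\e$, and $x_i^\e\to x_i$ as $\e\to0$.
	\item If $i<i'$ and $x_{i'}\notin\spn\{x_i\}+Y+Z$, then for small $\e$ both parts $1$ and $j$ are visited between $x_i^\e$ and $x_{i'}^\e$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $L:=\sup_D\|E'\|\cdot\max_l(\|\zeta_l\|+\|v_l\|)$.
For $l=1,\dots,n$ add
\[
	\pm\alpha^l\zeta_l\ \ \text{to}\ \D_1,\qquad\pm\alpha^{n+1-l}(\zeta_l+\e v_l)\ \ \text{to}\ \D_j.
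\]
Here $\alpha\in(0,1)$ is so small that we still have a run and $\alpha L<\e^2$.
We assign the exponent $0$ to the old atoms.

The continuation has $n$ phases.
In phase $i$ the {\it active} vectors are the old atoms of $\D_1\cup\D_j$, the $\zeta_l$ with $l\le i$, and the $\zeta_l+\e v_l$ with $l\ge i$.
As long as the current iterate $G$ satisfies $|\ip{E'(G)}{b}|>\e^2$ for some active $b$, we visit the part associated with $b$.

The corresponding atom $\pm\alpha^sb$ has correlation greater than $\alpha^s\e^2$.
The inactive vectors of the same part carry exponents at least $s+1$, so their atoms have correlation at most $\alpha^{s+1}L<\alpha^s\e^2$.
Hence the selected atom is a multiple of an active vector, and its correlation exceeds $\alpha^n\e^2$.
By~\eqref{eq:gain} each iteration decreases $E$ by a fixed amount, so the phase ends at some point $x_i^\e$.

The span of the active vectors is spanned by a basis of $Y$ chosen among the old atoms, together with
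\[
	\zeta_l\ \ (l\le i),\qquad\zeta_l+\e v_l\ \ (l>i),\qquad v_i=\e^{-1}\big((\zeta_i+\e v_i)-\zeta_i\big).
\]
These vectors tend to a basis of $Y_i$, and $E'(x_i^\e)$ is at most $2\e$ in modulus on each of them.
Since $E(x_{i-1})\le E(x_0)<\min_{Y_i}E$, Lemma~\ref{lem:static} gives (b) by induction on $i$.

If one of the two parts is not visited between $x_i^\e$ and $x_{i'}^\e$, then $x_{i'}^\e$ lies in $\spn\{x_i^\e\}+Y+Z$ or in $\spn\{x_i^\e\}+Y+\spn\{\zeta_l+\e v_l\}_{l=1}^n$.
We have $x_i\notin Y+Z$, because $E(x_i)<\min_{Y+Z}E$.
So if this happens for arbitrarily small $\e$, we can pass to the limit and get $x_{i'}\in\spn\{x_i\}+Y+Z$.
This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norate}]
Let $f,u_1,u_2,u_3,\zeta_1,\dots,\zeta_n$ be an orthonormal basis, with $n$ determined below, and let $U:=\spn\{u_1,u_2,u_3\}$.
The vectors $g_\pm:=\frac12(f+u_1\pm\sqrt2\,u_2)$ are orthonormal.
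Start with
\[
	\D_1=\D_2=\emptyset,\qquad\D_3=\{\pm g_+,\pm u_1\},\qquad\D_4=\{\pm g_-\}.
\]
Then $f=g_++g_--u_1\in3\A_1(\D)$.
Visiting parts $3$ and $4$ gives $G_1=g_+/2$ and $G_2=(f+u_1)/2$.
For $w\in U$ put
\[
	x(w):=\frac{f+w}{1+\|w\|^2},\quad\text{so that}\quad f-x(w)=\frac{\|w\|^2f-w}{1+\|w\|^2},\quad E(x(w))=\frac{\|w\|^2}{1+\|w\|^2}.
\]
Thus $G_2=x(u_1)$.
For $0\ne v\in U$ we have $P(x(w),Z+\spn\{v\})=x(w')$, where $w'$ is the projection of $w$ onto $v^\perp$.

Such a projection can turn $w$ through any angle $\theta\in(0,\pi/2)$, and it multiplies the length by $\cos\theta$.
Many small turns reach any direction with an arbitrarily small loss of length.
A turn there and back then multiplies the length by any prescribed number in $(0,1)$.
Hence every nonzero vector shorter than $w$ can be reached exactly in finitely many steps.

Choose $1>r_1>\dots>r_{2N}>1/\sqrt2$ and set
\[
	w^{(s)}:=(-1)^{s+1}\frac{r_s^2}{\sqrt2}\,u_2+\Big(r_s^2-\frac{r_s^4}2\Big)^{1/2}u_3,\qquad\|w^{(s)}\|=r_s.
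\]
The residual $f-x(w^{(s)})$ is orthogonal to $\D_3$ for odd $s$ and to $\D_4$ for even $s$.
Choose nonzero $v_1,\dots,v_n\in U$ that lead from $u_1$ through $w^{(1)},\dots,w^{(2N)}$.
Lemma~\ref{lem:steer} applies with $j=2$, since $E(G_2)=1/2<1=\min_{Y_i}E$.

We modify its construction in one respect.
After the phase whose limit is $x(w^{(s)})$ we insert one visit to part $j'=3$ if $s$ is odd, and to part $j'=4$ if $s$ is even.
No atoms are added afterwards, so the correlation in this iteration is allowed to vanish.
The point $x(w^{(s)})$ is not in $\spn\D_{j'}$, and it is the unique minimizer of $E$ on $\spn\{x(w^{(s)})\}+\spn\D_{j'}$.
As $\e\to0$, every limit point of the inserted iterate lies in this subspace and has no larger value of $E$.
So the inserted iterate also tends to $x(w^{(s)})$.
The proofs of (b), and of (c) between consecutive insertions, are therefore unchanged.

For small $\e$, parts $1$ and $2$ are visited on the way to each $w^{(s)}$.
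Thus at least $N$ rounds are completed, and the final value of $E$ is close to $r_{2N}^2/(1+r_{2N}^2)>1/3$.
We take the span of all atoms as the ambient space and extend the schedule arbitrarily.
\end{proof}

We now prepare the proof of Theorem~\ref{thm:div}.
Let $\Omega$ consist of two copies of $\R^{\mathbb N}$, each with the standard Gaussian measure.
The space $X=L_p(\Omega)$ is isometric to $L_p[0,1]$.
Let $\chi_1,\chi_2$ be the indicators of the copies, let $\xi_1,\xi_2,\dots$ be the coordinate functions, and let $E(x)=\|1-x\|^p$.
We identify $z\in\R^2$ with $z_1\chi_1+z_2\chi_2$.
Put $W_k:=\spn\{\chi_1\xi_k,\chi_2\xi_k\}$.
Let $X_k$ consist of the elements of $X$ that, on each copy, depend only on $\xi_1,\dots,\xi_k$ and have mean zero; in particular $X_0=\{0\}$.
With $h(s,\sigma):=\mathbb E|s+\sigma\xi_1|^p$ we have three facts.
\begin{enumerate}[label=\rm(F\arabic*), leftmargin=.5in]
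	\item\label{F1} If $x=z+\sum_{i,l}c_{i,l}\chi_i\xi_l$, then $E(x)=\sum_{i=1}^2h\big(1-z_i,(\sum_lc_{i,l}^2)^{1/2}\big)$.
	\item\label{F2} For such $x$, the functional $E'(x)$ vanishes on $W_l$ if $\xi_l$ does not occur in $x$, and on $X_k$ if none of $\xi_1,\dots,\xi_k$ occurs in $x$.
	\item\label{F3} For $s>0$ the derivative $\partial_sh(s,\sigma)$ is positive and strictly monotone in $\sigma\ge0$.
\end{enumerate}
The first two follow from the rotation invariance and independence of Gaussian variables.
For the third, write $J(y)=|y|^{p-1}\sgn y$, so that
\[
	\partial_sh(s,\sigma)=\tfrac p2\,\mathbb E\big(J(s+\sigma|\xi_1|)+J(s-\sigma|\xi_1|)\big).
\]
The function $y\mapsto J(s+y)+J(s-y)$ is positive.
For $0<y\ne s$ its derivative $(p-1)(|s+y|^{p-2}-|s-y|^{p-2})$ has the sign of $p-2$.
This is the only place where $p\ne2$ is used.

\begin{Lemma}\label{lem:rot}
Let $z,g\in\R^2$, $k<k'$, and $U:=W_k+W_{k'}$.
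For $w\in U$ let $x(w)$ minimize $E$ on $\spn\{z+w,g\}$, and put $e(w):=E(x(w))$.
Assume that $e(0)<a<b:=\min_{\spn\{g\}}E$.
\begin{enumerate}[label=\rm(\roman*)]
	\item Along each ray from the origin, $e$ is strictly increasing while it is less than $b$, and it takes the value $a$ exactly once.
	\item Let $e(w_0)=e(w_*)=a$. Then there are $w_1,\dots,w_n\in U$, with $w_n$ arbitrarily close to $w_*$, such that $v_i:=w_i-w_{i-1}\ne0$ and $x(w_i)$ minimizes $E$ on $\spn\{z+w_{i-1},g,v_i\}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We identify $U$ with the Euclidean space $\R^4$.
Since $e(0)<b$, we have $z\notin\spn\{g\}$.
Write $x(w)\in\mu(w)(z+w)+\spn\{g\}$.
The minimizer is unique and hence continuous in $w$.
By the envelope theorem, $e$ is of class $C^1$ and
\begin{equation}\label{eq:grad}
	\ip{\nabla e(w)}{v}=\mu(w)\ip{E'(x(w))}{v}.
\end{equation}
By~\ref{F2}, $E\ge b$ on $\spn\{g\}+U$.
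So for $b'<b$ the number $|\mu(w)|$ is bounded away from zero on $\{e\le b'\}$, and this set is compact.
If $w\ne0$ and $e(w)<b$, then convexity, \ref{F2}, and strict convexity give
\[
	\ip{\nabla e(w)}{w}\ge E(x(w))-E\big(x(w)-\mu(w)w\big)>0.
\]
This proves (i).

For (ii), fix $a'\in(e(0),a)$ and let $S:=\{a'\le e\le a\}$.
In a neighborhood of $S$ the gradient of $e$ is bounded and uniformly continuous, and its radial component is bounded below by a positive constant.
Choose unit vectors $d_0=w_0/|w_0|,d_1,\dots,d_n=w_*/|w_*|$ with $0<|d_i-d_{i-1}|\le2\pi/n$.
Suppose that $w_{i-1}=rd_{i-1}\in S$.
The function
\[
	s\mapsto\ip{\nabla e(sd_i)}{w_{i-1}-sd_i}=(r-s)\ip{\nabla e(sd_i)}{d_i}+O(1/n)
\]
has opposite signs at $s=r\pm C/n$, where $C$ does not depend on $i$ or on large $n$.
Let $w_i=sd_i$ correspond to a zero between these points.
By~\eqref{eq:grad}, $E'(x(w_i))$ vanishes on $v_i$.
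It also vanishes on $z+w_i$ and on $g$, which gives the required minimality.

Finally, $0\le e(w_{i-1})-e(w_i)=o(1/n)$ uniformly in $i$, because $|v_i|=O(1/n)$ and $\ip{\nabla e(w_i)}{v_i}=0$.
So for large $n$ all $w_i$ stay in $S$, and $e(w_n)\to a$.
Since $w_n$ lies on the ray through $w_*$, part (i) gives $w_n\to w_*$.
\end{proof}

Let $g_1=g_2=0$, $g_3=(1,-1)$, and $g_4=g_3+\eta(1,1)$, with a small $\eta>0$ to be chosen.
For $(z,\sigma)\in\R^2\times\R^2$ put $\Phi(z,\sigma):=\sum_ih(1-z_i,\sigma_i)$.
Let $\pi_j(z,\sigma)$ be the minimizer of $\Phi$ on $\spn\{(z,\sigma),(g_j,0)\}$, and let $e_j(z,\sigma)$ be the minimal value.
The numbers $b_j:=\min_{\spn\{g_j\}}E$ satisfy $b_4\le b_2=b_3=2$, and $b_4\to2$ as $\eta\to0$.

A run has {\it type} $(k,j_0)$, where $j_0\in\{2,3,4\}$, if
\[
	\D_j\subset\spn\{g_j\}+X_{k-1}\ \ (j\ne j_0),\qquad\D_{j_0}\subset\spn\{g_{j_0}\}+X_{k-1}+W_k,
\]
and for $j=3,4$ the part $\D_j$ contains an atom with a nonzero $g_j$-component.
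Its end point has the form
\[
	x=z+(\sigma_1\chi_1+\sigma_2\chi_2)\xi_k+y,\quad y\in X_{k-1}.
\]
We call $(z,\sigma)$ the {\it coordinates} of the run.
They are given by the functionals $\int\chi_ix$ and $\int\chi_i\xi_kx$, whose norms do not depend on $k$.
By~\ref{F2}, $E(x)\ge\Phi(z,\sigma)$.

\begin{Lemma}\label{lem:stage}
Let a run of type $(k,j_0)$ end at $x_0$ and have coordinates $(z,\sigma)$ with $\sigma\ne0$.
Let $j\in\{2,3,4\}\setminus\{j_0\}$, $E(x_0)<b_j$, and $e_j(z,\sigma^*)=e_j(z,\sigma)$.
Then there is a continuation of type $(k',j)$, $k'>k$, that visits both parts $1$ and $j$ and has coordinates arbitrarily close to $\pi_j(z,\sigma^*)$.
Moreover, $\spn\D_1$ can be made to contain any given finite-dimensional subspace of $X_{k-1}$.
\end{Lemma}
\begin{proof}
Take a finite-dimensional space $O\subset X_{k-1}$ that contains the given subspace, the part $\D_1$, and the $X_{k-1}$-components of $x_0$ and of the atoms of $\D_j$.
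Add small multiples of a basis of $O$, with both signs, to $\D_1$.
Then $Y=\spn(\D_1\cup\D_j)=O+\spn\{g_j\}$.

Apply Lemma~\ref{lem:rot} with $g=g_j$, with $w_0\in W_k$ given by $\sigma$, and with $w_*\in W_{k'}$ given by $\sigma^*$.
Its hypothesis holds: $e(w_0)\le E(x_0)<b_j$, and $e(0)<e(w_0)$ by~\ref{F2} and strict convexity.
By~\ref{F1}, the number $n$ and the coefficients of the $w_i$ can be taken independent of $k'$.
So we may set $k':=k+n+1$ and $\zeta_l:=\chi_1\xi_{k+l}$.

By~\ref{F2} we have $\min_{Y_i}E=b_j$, and $E'(x(w_i))$ vanishes on $O+Z$.
Hence Lemma~\ref{lem:steer} applies, and $x_i=x(w_i)$ for $i\ge1$.
Its properties (a) and (b) give the type and the coordinates.
Since $w_*\ne0$, the point $x_n$ has a nonzero $W_{k'}$-component once $w_n$ is close to $w_*$.
By (c), both parts are visited.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
{\it Step 1: points at which $g_3$ or $g_4$ is useless.}
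Let $z^\circ=(1,1)$ and $\sigma\ne0$.
The function $\mu\mapsto\Phi(\mu z^\circ,\mu\sigma)$ has a negative derivative at $0$ and a positive derivative at $1$.
So $\pi_2(z^\circ,\sigma)=\mu(z^\circ,\sigma)$ with $0<\mu<1$, and at this point
\[
	-\nabla_z\Phi=\big(\partial_sh(1-\mu,\mu\sigma_1),\ \partial_sh(1-\mu,\mu\sigma_2)\big).
\]
By Lemma~\ref{lem:rot}(i), the set $\{\sigma:e_2(z^\circ,\sigma)=1\}$ is a curve that meets every ray once.
At its points on the two positive semiaxes the ratios of the components of $\nabla_z\Phi$ are reciprocal, and by~\ref{F3} they differ from $1$.
Hence $\ip{\nabla_z\Phi}{g_3}$ has opposite signs at these two points.
Fix $\eta$ so small that the same is true for $g_4$ and that $b_4>1$.

By the strict monotonicity in Lemma~\ref{lem:rot}(i), the curve $\{\sigma:e_2(z,\sigma)=a\}$ depends continuously on $(z,a)$.
So there is an open neighborhood $T\subset\R^2\times(1/2,b_4)$ of $(z^\circ,1)$ with the following property.
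For $(z,a)\in T$ we have $e_2(z,0)<a$, and for $j=3,4$ the intermediate value theorem gives $\sigma^j$ with
\begin{equation}\label{eq:useless}
	e_2(z,\sigma^j)=a,\qquad\ip{\nabla_z\Phi(\pi_2(z,\sigma^j))}{g_j}=0.
\end{equation}
Call $(z,\sigma)$ {\it admissible} if $(cz,e_2(z,\sigma))\in T$ for some $c\ne0$.
The admissible points form an open set that is invariant under nonzero scalings, and they have $\sigma\ne0$.
By homogeneity, \eqref{eq:useless} is solvable for them with $a=e_2(z,\sigma)$.

\smallskip
{\it Step 2: the initial run.}
Choose $s>0$ with $e_2(z^\circ,(s,s))=1$, and let $x^\circ$ minimize $E$ on $\spn\{1+s\xi_1\}$.
Then $E(x^\circ)=1$, and $\ip{E'(x^\circ)}{g_3}=0$ by symmetry.
With a small $c>0$ put
\[
	\D_1=\D_2=\emptyset,\qquad\D_3=\{\pm cg_3\},\qquad\D_4=\{\pm c(g_3+\eta(1+s\xi_1))\}.
\]
The point $x^\circ$ minimizes $E$ on the plane spanned by these atoms.
Visit part $3$ or $4$ as long as it has an atom with correlation above a fixed tolerance.
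By~\eqref{eq:gain} this process stops, and its end point tends to $x^\circ$ as the tolerance tends to zero.
We obtain a run of type $(1,4)$ with admissible coordinates and with $E<b_4$ at its end.
The latter inequality persists in all continuations.

\smallskip
{\it Step 3: iteration.}
Suppose that a run of type $(k,3)$ or $(k,4)$ has admissible coordinates $(z,\sigma)$, and let $j\in\{3,4\}$.
Take $\sigma^j$ from~\eqref{eq:useless}.
The point $\theta:=\pi_2(z,\sigma^j)$ is admissible, $\pi_j(\theta)=\theta$, and $\pi_j$ is continuous at $\theta$.

Apply Lemma~\ref{lem:stage} with part $2$ and $\sigma^*=\sigma^j$.
This gives coordinates $(z',\sigma')$ as close to $\theta$ as we wish.
Apply it again with part $j$ and $\sigma^*=\sigma'$.
The new coordinates are as close to $\pi_j(z',\sigma')$ as we wish, so they can be made admissible.
Parts $1$, $2$, and $j$ have been visited.

Repeat this step with $j=3,4,3,4,\dots$.
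In each application of Lemma~\ref{lem:stage}, include in $\spn\D_1$ all elements of $X_{k-1}$ that are polynomials of degree at most $k$ on each copy.
Take the unions of the parts.
Polynomials are dense in the Gaussian $L_p$-space and $g_3,g_4$ span $\R^2$, so we obtain a dictionary.
The function $f=1$ is a finite combination of its atoms, since $\xi_1\in\spn\D_1$.
Every selected atom remains a maximizer in the final part, and every part is visited infinitely often.
At the end of each repetition
\[
	E(G_m)\ge\Phi(z,\sigma)\ge e_2(z,\sigma)>1/2.
\]
This proves the first assertion.

\smallskip
{\it Step 4: the Hilbert space example.}
Let $X=(\R\oplus\ell_2)^2$ and $\nu>0$.
Define $E$ by the formula in~\ref{F1}, with the unit vectors of the two copies of $\ell_2$ in place of the $\chi_i\xi_l$, and with
\[
	h(s,\sigma):=\frac{s^2+\sigma^2+\nu(s^4+\sigma^4)^{1/2}}{1+\nu}.
\]
The function $(s^4+\|c\|^4)^{1/2}$ on $\R\oplus\ell_2$ is the square of a norm and has a bounded second derivative away from the origin.
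So $E$ is strongly convex with a Lipschitz derivative, and its condition number is $1+O(\nu)$.
Put $X_k:=W_1+\dots+W_k$.
Then~\ref{F2} holds because $E$ is even in each $\ell_2$-coordinate, and~\ref{F3} holds because $\partial_sh$ is a positive multiple of $s+\nu s^3(s^4+\sigma^4)^{-1/2}$.
Also $h(s,0)=s^2$, so again $E(0)=b_3=2$.
Lemmas~\ref{lem:rot} and~\ref{lem:stage} and Steps 1--3 apply without change, with all of $X_{k-1}$ included in $\spn\D_1$.
\end{proof}

We turn to the positive results.
The induction on the set of visited parts in the next proof follows Amemiya and Ando~\cite{AA}.
In their setting the iterate is constant modulo the span of these parts.
Rescaling destroys this invariance, and Step 2 replaces it.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $a:=\lim E(G_m)$.
The set $D$ is weakly sequentially compact.
By biorthogonality, (W), and the weak lower semicontinuity of $E$, every weak subsequential limit $z$ of $\{G_m\}$ satisfies
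\begin{equation}\label{eq:limit}
	\Psi(z)=a,\qquad E(z)\le a.
\end{equation}
If $G_{m_k}\rightharpoonup x$ and $G_{m_k-1}\rightharpoonup y$ along some subsequence, then $E'(x)=E'(y)$ by~\eqref{eq:move}.
Strict convexity gives $x=y$.
Therefore
\begin{equation}\label{eq:small}
	G_m-G_{m-1}\rightharpoonup0.
\end{equation}
We prove the following claim by induction on the size of $I\subset\{1,\dots,K\}$.

\smallskip
{\it If $n_k\to\infty$, $n_k\le n_k'$, and $j_u\in I$ for all $n_k<u\le n_k'$, then $G_{n_k'}-G_{n_k}\rightharpoonup0$.}

\smallskip
The claim is trivial for $I=\emptyset$.
Suppose that it holds for the proper subsets of $I$ and fails for $I$.
After passing to a subsequence, $G_{n_k}\rightharpoonup x$ and $G_{n_k'}\rightharpoonup y\ne x$.
By the induction hypothesis, every $j\in I$ occurs in $(n_k,n_k']$ for all large $k$.
Let $V$ be the closed span of $\bigcup_{j\in I}\D_j$.
Let $\Lambda$ be the set of weak subsequential limits of sequences $G_{u_k}$ with $n_k\le u_k\le n_k'$.

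\smallskip
{\it Step 1: $E'(z)$ vanishes on $V$ for every $z\in\Lambda$.}
Let $G_{u_k}\rightharpoonup z$ and $j\in I$.
Let $v_k$ be the first visit to part $j$ in $(u_k,n_k']$ or, if there is none, the last visit in $(n_k,u_k]$.
Only parts from $I\setminus\{j\}$ are used in $(u_k,v_k-1]$ in the first case, and in $(v_k,u_k]$ in the second.
The induction hypothesis and~\eqref{eq:small} give $G_{v_k-1}\rightharpoonup z$.
By~\eqref{eq:gain}, $\|F_{v_k-1}\|_{\D_j}\to0$.
Hence $E'(z)$ vanishes on $\D_j$.

\smallskip
{\it Step 2: the rescalings cannot accumulate.}
We have $\ip{E'(x)-E'(y)}{x-y}>0$, so $x-y\notin V$ by Step 1.
Choose $\ell\in V^\perp$ with $\ell(x)\ne\ell(y)$.
Let $w$ be $x/\ell(x)$ if $\ell(x)\ne0$, and $y/\ell(y)$ otherwise.
Let $S$ be an open interval between $\ell(x)$ and $\ell(y)$ that does not contain $0$.
By~\eqref{eq:small}, for each $s\in S$ there is $z_s\in\Lambda$ with $\ell(z_s)=s$.

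All $G_u$ with $n_k\le u\le n_k'$ lie in $\spn\{G_{n_k}\}+V$.
So any two of them satisfy $\ell(G_u)\ell'(G_{u'})=\ell(G_{u'})\ell'(G_u)$ for all $\ell'\in V^\perp$.
In the limit we get $\ell'(z_s)=s\ell'(w)$, that is, $z_s\in sw+V$.

Consider the convex function $\psi(s):=\inf_{v\in V}E(sw+v)$.
By Step 1, for $s\in S$ the infimum is attained at $z_s$, and $\ip{E'(z_s)}{w}$ is a subgradient of $\psi$ at $s$.
Moreover, $\ip{E'(z_s)}{z_s}=s\ip{E'(z_s)}{w}$.
Hence~\eqref{eq:limit} gives
\[
	\psi(s)-\frac sr\,\psi'(s)=a\ \ \text{almost everywhere on}\ S,\qquad\psi\le a\ \ \text{on}\ S.
\]
Since $\psi$ is locally Lipschitz, $\psi(s)=a+c|s|^r$ on $S$ with some $c\le0$.
Thus $\psi$ is concave on $S$.
But $\psi$ is strictly convex on $S$, because $E$ is strictly convex and the infimum is attained.
This contradiction proves the claim.

\smallskip
For $I=\{1,\dots,K\}$ the claim shows that $G_m$ converges weakly to some $z$.
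Each part is visited infinitely often, so~\eqref{eq:gain} implies that $E'(z)$ vanishes on $\D$.
Thus $E'(z)=0$, and~\eqref{eq:limit} gives $a=\Psi(z)=E(z)=\inf_XE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Consider round $i$ and put $n:=m_{i-1}$.
By~\ref{a_bo}, for $n\le u\le m_i$ we have
\[
	B(G_n,G_u)=E(G_n)-E(G_u)\le\de_i.
\]
Lemma~\ref{lem:coco} gives $\|F_n-F_u\|\le\omega(\de_i)$.
The proof of~\eqref{eq:gain} used only~\eqref{eq:select} and error reduction.
So for each $j$ there is an iteration $u$ in the round with $\|F_{u-1}\|_{\D_j}\le t^{-1}\omega(\de_i)$.
Therefore $\|F_n\|_\D\le2t^{-1}\omega(\de_i)$, and Lemma~\ref{lem:rounds} completes the proof.
\end{proof}

\end{document}
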